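# Maximizing Induced Cardinality at Every Scale with a Single Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

When a determinantal point process (DPP) models which items of a slate a user engages with, the expected number of engagements is the slate's induced cardinality. Multiplying the kernel by a scalar leaves the MAP slate unchanged, but can completely change the slate of maximum induced cardinality. We ask how much is lost when this scalar is unknown. The best fraction of the optimum that a slate of $k$ items can guarantee at all scales is $(1+o(1))\ln\ln k/\ln k$. It is attained for all $k$ at once by the prefixes of one ranking, computed in expected polynomial time from a harmonically weighted MAP objective. The same ranking serves every objective that sums a monotone concave function of the eigenvalues. For this class its ratio $(\ln\ln k+1-o(1))/\ln k$ is optimal to second order, and we find the exact asymptotic trade-off between the ratio and the length of the slate. In contrast, greedy maximization of induced cardinality has worst-case ratio $(1+o(1))\log_4 k/k$, even when it knows the scale.

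## 1 Introduction

Two users with the same tastes can have very different appetites. One opens a single story from a news feed, while the other opens everything that is not redundant. The first is best served by many candidates on a few strong topics, and the second by broad coverage. A recommender often has to commit to a feed without knowing which user it faces, or how far that user will scroll.

Gillenwater et al. [2018] model engagements by a DPP. They propose replacing the usual maximum *a posteriori* (MAP) slate by the slate of Maximum Induced Cardinality (MIC). In their model, appetite is the overall scale of the kernel. MAP ignores this scale, whereas MIC needs it as an input. We determine how much that input is worth.

The guarantees we know of for MIC concern one given scale. The objective equals the variance reduction in Bayesian A-optimal design with an isotropic prior. Bounds for greedy methods tend to zero as the kernel is scaled up [Bian et al., 2017, Chamon and Ribeiro, 2017, Gillenwater et al., 2018], and the bound of Mussmann [2026] on the remaining variance deteriorates similarly. Dereziński et al. [2020] find near-optimal designs for a given prior when the budget is much larger than the effective dimension. Janz et al. [2026] determine growth rates of the optimal value for smooth kernels. For a fixed objective, rankings with good prefixes are studied by Bernstein et al. [2017].

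Closer to our question is simultaneous optimization. Goel and Meyerson [2006] approximate all monotone symmetric concave functions over a convex set at once. Their loss is logarithmic in a numerical range, whose analogue here is an unbounded condition number. Spectral spanners [Indyk et al., 2020] do not depend on the scale, but their guarantees lose a factor nearly linear in $k$. Our loss is sublogarithmic, depends only on $k$, and is optimal.

The rest of this section defines the problem. Section 2 proves the limits on any slate, Section 3 gives matching algorithms, and Section 4 compares them with the greedy ranking.

### 1.1 Background

Let $L\neq0$ be an $n\times n$ positive semi-definite (PSD) kernel, the Gram matrix of feature vectors $b_1,\dots,b_n$. A user with kernel $tL$ who is shown a slate $S$ engages with $E\subseteq S$ with probability $\det(tL_E)/\det(I+tL_S)$. The expected size of $E$ is

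$$f_t(S)=\operatorname{Tr}\big(I-(I+tL_S)^{-1}\big)=\sum_j\frac{t\lambda_j(L_S)}{1+t\lambda_j(L_S)}$$

[Kulesza and Taskar, 2012]. Eigenvalues are listed in decreasing order and padded with zeros.

Write $X(x)=\sum_ix_ib_ib_i^\top$ and $X_S=X(\mathbf 1_S)$. The matrices $X_S$ and $L_S$ have the same nonzero eigenvalues. The fractional slates form the polytope $P_k=\{x\in[0,1]^n:\sum_ix_i\le k\}$.

### 1.2 Scale-Free Induced Cardinality

**Problem 1** (Scale-free MIC)**.** Find a slate $S$ of size $k$ maximizing

$$\rho_k(S)=\inf_{t>0}\frac{f_t(S)}{\max_{|T|\le k}f_t(T)}.$$

Our algorithms meet a stronger requirement. Let $\mathcal C$ be the class of nonzero continuous, nondecreasing, concave functions $\psi$ on $[0,\infty)$ with $\psi(0)=0$. The *universal ratio* of $S$ is

$$\rho_k^*(S)=\inf_{\psi\in\mathcal C}\frac{\operatorname{Tr}\psi(L_S)}{\max_{|T|\le k}\operatorname{Tr}\psi(L_T)}\le\rho_k(S).$$

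This also covers the information gain $\ln\det(I+tL_S)$ at every noise level, and $\operatorname{Tr}L_S^p$ for $0<p\le1$. We use both ratios for slates of any size. For a random slate, the numerators are replaced by their expectations.

The answers are expressed through the function

$$A(c)=\min_{0<z\le1}\Big\{z+c(1-z)\ln\frac1z\Big\},\qquad c>0.\tag{1}$$

It is continuous and nondecreasing, its minimum is attained at some $z<1$, and $A(c)\ge1-1/(4c)$. For $c\le1$,

$$(1-A(c))\,c\Big(1+\ln\frac1c\Big)\le A(c)\le c\Big(1+\ln\frac1c\Big).\tag{2}$$

For the upper bound take $z=c$. For the lower bound, note that a minimizer has $z\le A(c)$, and that $z+c\ln(1/z)$ is smallest at $z=c$.

### 1.3 MAP vs Scale-Free MIC

Since MAP does not depend on the scale, it is a candidate for Problem 1. Take $k$ copies of a unit vector, together with $k$ vectors of squared length $\varepsilon<1$ that are orthogonal to it and to each other. MAP selects one copy and $k-1$ short vectors. As $t\to0$, its ratio to the slate of $k$ copies tends to $(1+(k-1)\varepsilon)/k$. Thus MAP guarantees no more than $1/k$.

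The MAP objective $\sum_j\ln\lambda_j(L_S)$ weights all eigenvalues equally. We will see that the right weight for the $j$-th eigenvalue is about $1/j$.

## 2 Properties of Scale-Free Induced Cardinality

For a PSD matrix $X$, define the tail sums $\tau_j(X)=\sum_{i>j}\lambda_i(X)$ and the *soft rank* $\sigma(X)=\sum_i\min\{\lambda_i(X),1\}$. By Ky Fan's principle, $\tau_j(X)$ is the minimum of $\operatorname{Tr}((I-\Pi)X)$ over orthogonal projections $\Pi$ of rank at most $j$. Hence $\tau_j$ is concave, and

$$\sigma(X)=\min_{j\ge0}\{j+\tau_j(X)\}=\min_\Pi\{\operatorname{rank}\Pi+\operatorname{Tr}((I-\Pi)X)\}.\tag{3}$$

It follows that $\sigma$ is concave and monotone in the PSD order. In particular, $\sigma(\theta X)\ge\theta\sigma(X)$ for $0\le\theta\le1$. Projecting onto the sum of two optimal ranges shows that $\sigma$ is subadditive. Also $f_t(S)\le\sigma(tX_S)$.

The next reduction is standard in simultaneous optimization [Goel and Estrin, 2003].

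**Lemma 1.** *We have $\rho_k^*(S)\ge\alpha$ if and only if $\sigma(tX_S)\ge\alpha\,\sigma(tX_T)$ for all $t>0$ and all $|T|\le k$.*

*Proof.* Each function $\min\{t\lambda,1\}$ belongs to $\mathcal C$. Conversely, interpolate $\psi\in\mathcal C$ linearly between zero and the eigenvalues of $X_S$ and $X_T$, and make it constant beyond the largest. The result is a nonnegative combination of these functions. $\square$

We now bound what any slate can achieve, regardless of running time.

**Theorem 1.** *Let $k\to\infty$ and $N\ge k$. In each case below there are kernels on which every slate $S$ of at most $N$ items, deterministic or random, obeys the stated bounds.*

1. *If $N=k$, then $\rho_k(S)\le(1+o(1))\dfrac{\ln\ln k}{\ln k}$ and $\rho_k^*(S)\le\dfrac{\ln\ln k+1+o(1)}{\ln k}$.*
2. *If $N=o(k\ln k)$, then $\rho_k(S)=o(1)$.*
3. *If $N/(k\ln k)$ tends to a constant $c>0$, then $\rho_k^*(S)\le A(c)+o(1)$.*

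*Proof.* Put $c_k=N/(k\ln k)$ and $h=\ln^2k$. We will choose $z\ge1/\ln k$, bounded away from $1$. Set $d_0=0$ and $d_s=\lceil hz^{-s}\rceil$ for $1\le s\le R$, where $R$ is the largest index with $d_R\le k/h$. Then

$$(R-1)\ln(1/z)\ge\ln k-O(\ln\ln k),$$

and $d_{s-1}/d_s=z(1+O(1/h))$ for $s\ge2$.

Let $t_s=(kN)^s$ and $m_s=\lfloor(k-d_R)/(d_s-d_{s-1})\rfloor$. The items form groups $G_1,\dots,G_R$. For each coordinate $j\in(d_{s-1},d_s]$, the group $G_s$ contains $m_s$ copies of $e_j/\sqrt{m_st_s}$.

At scale $t_s$, the group $G_s$ has eigenvalue $1$ on each of its coordinates. Each item of an earlier group has scaled squared length at least $1$, and each item of a later group at most $1/(kN)$. So $G_s$, together with one item for each earlier coordinate, is a set of at most $k$ items with soft rank $d_s$.

Some $s\ge2$ has $\mathbb E|S\cap G_s|\le N/(R-1)$. For $0<\eta\le1$, apply (3) with the projection onto the first $d_{s-1}$ coordinates:

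$$\begin{aligned}\mathbb E\,\sigma(\eta t_sX_S)&\le d_{s-1}+\frac{\eta N}{(R-1)m_s}+\frac1k\\&\le\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\,d_s\Big(z+\eta c_k(1-z)\ln\frac1z\Big).\end{aligned}\tag{4}$$

Take $\eta=1$. Choosing $z$ to be a minimizer in (1) gives part 3. Choosing $z=c_k=1/\ln k$ gives the bound on $\rho_k^*$ in part 1.

For induced cardinality, $f_{\eta t_s}(G_s)=(d_s-d_{s-1})\eta/(1+\eta)$. Thus (4) gives

$$\rho_k(S)\le(1+o(1))(1+\eta)\Big(\frac{z}{\eta(1-z)}+c_k\ln\frac1z\Big).$$

When $c_k\to0$, take $z=c_k$ and $\eta=(\ln(1/c_k))^{-1/2}$. The bound becomes $(1+o(1))c_k\ln(1/c_k)$, which proves the remaining claims. $\square$

In particular, part 1 limits the approximation ratio for ordinary MIC of every rule that, like MAP, is invariant under scaling the kernel.

## 3 Optimizing at Every Scale

We construct a fractional slate, round it, and then assemble rounded slates into a ranking. Running times are in the real arithmetic model. The function $A$ enters through the following inequality.

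**Lemma 2.** *If $0<u<v$ and $\kappa$ is positive and nondecreasing on $[u,v]$, then*

$$\int_u^v\frac{ds}{s\,\kappa(s)}\cdot\int_u^v\kappa(s)\,ds\ \ge\ (v-u)\ln\frac vu.$$

*Proof.* Both $1/s$ and $1/\kappa(s)$ are nonincreasing. By Chebyshev's integral inequality, the first factor is at least $\frac{\ln(v/u)}{v-u}\int_u^v1/\kappa$. By Cauchy–Schwarz, $\int_u^v1/\kappa\cdot\int_u^v\kappa\ge(v-u)^2$. $\square$

**Harmonic MAP.** Fix a budget $K$ and a depth $d\ge10$. Define

$$w_1=2+\ln\ln d,\qquad w_j=\frac1{j-1}\ \ (j\ge2),\qquad W=\ln d+\ln\ln d+3.$$

Then $\sum_{j\le d}w_j\le W$ and $w_1\ge1+\ln W$. With $r=\min\{d,\operatorname{rank}L\}$, consider the convex program

$$\max_{x\in P_K,\ y\in\mathbb R_+^r}\ \sum_{j=1}^rw_j\ln y_j\qquad\text{s.t.}\qquad\sum_{i>j}y_i\le\tau_j(X(x))\quad(0\le j<r).\tag{5}$$

With equal weights and $d=K$, this is essentially the MAP relaxation of Nikolov [2015]. The weighted logarithms, and the use of their derivatives as prices, come from Eisenberg and Gale [1959].

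**Theorem 2.** *Let $(x,y)$ solve (5). For every $t>0$ and every $x'\in P_K$ with $\operatorname{rank}X(x')\le d$,*

$$\sigma(tX(x))\ge A(1/W)\,\sigma(tX(x')).$$

*Proof.* Some feasible point has all $y_j>0$, so the optimum does too. Put $\kappa_j=w_j/y_j$. Moving a little mass from $y_{j+1}$ to $y_j$ preserves feasibility, so $\kappa_j\le\kappa_{j+1}$. Write $\kappa(s)=\kappa_{\lceil s\rceil}$.

Let $\mu_j=\lambda_j(X(x'))$. The pair $(x',\mu)$ is feasible, so first-order optimality gives $\sum_j\kappa_j\mu_j\le\sum_j\kappa_jy_j\le W$. Let $v=\sigma(tX(x'))\le r$. The numbers $\min\{t\mu_j,1\}$ lie in $[0,1]$ and sum to $v$. Since $\kappa$ is nondecreasing,

$$\int_0^v\kappa(s)\,ds\le\sum_j\kappa_j\min\{t\mu_j,1\}\le tW.\tag{6}$$

By (3), it suffices to prove $u+t\tau_u(X(x))\ge A(1/W)v$ for each integer $u\ge0$. This is immediate if $u\ge v$.

If $u=0$, then (6) gives $\kappa_1v\le tW$. Hence, by (2),

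$$t\tau_0(X(x))\ge ty_1\ge\frac{w_1v}{W}\ge A(1/W)v.$$

If $1\le u<v$, we use $w_{\lceil s\rceil}\ge1/s$ for $s>1$, followed by Lemma 2 and (6):

$$u+t\tau_u(X(x))\ge u+t\int_u^v\frac{ds}{s\,\kappa(s)}\ge u+\frac{v-u}{W}\ln\frac vu\ge A(1/W)\,v.$$

The last step is (1) with $z=u/v$. $\square$

An approximate solution is enough. Suppose a feasible $(\tilde x,\tilde y)$ is within $\xi$ of the optimal value, and put $q_j=\tilde y_j/y_j$. First-order optimality gives $\sum_jw_j(q_j-1-\ln q_j)\le\xi$. Thus every $q_j\ge1-\sqrt{2d\xi}$, and the theorem holds for $\tilde x$ up to this factor.

**Rounding.** A fractional slate can be rounded for all scales together. The overhead is proportional to the largest soft rank we wish to preserve.

**Lemma 3.** *Given $x\in[0,1]^n$, $J\ge1$ and $0<\varepsilon\le1/4$, one can find in expected time polynomial in $n$ and $1/\varepsilon$ a subset $S$ of the support of $x$ such that*

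$$|S|\le(1+\varepsilon)\sum_ix_i+\frac{200J}{\varepsilon^4}$$

*and $\sigma(tX_S)\ge(1-4\varepsilon)\min\{\sigma(tX(x)),J\}$ for all $t>0$.*

The proof is in the supplement. A set of $k$ items has soft rank at most $k$, and we aim for a vanishing fraction of it. The overhead will therefore be $o(k)$.

**Ranking.** We can now match the first part of Theorem 1 for all $k$ simultaneously.

**Theorem 3.** *In expected polynomial time one can order the items so that, for every $k\le n$, the set $S_k$ of the first $k$ items satisfies*

$$\rho_k(S_k)\ge\rho_k^*(S_k)\ge\frac{\ln\ln k+1-o(1)}{\ln k}.$$

*The error term depends only on $k$ and vanishes as $k\to\infty$.*

*Proof.* Begin with the $K_0$ items of largest $L_{ii}$, where $K_0$ is a large absolute constant. When $K$ items have been ranked, put $\varepsilon=(\ln K)^{-1/20}$ and perform the following stage.

1. Solve (5) on the unranked items, with budget $K$ and depth $\lceil K\ln K\rceil$, obtaining $x$. If their kernel is zero, take $x=0$.
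2. Round $\varepsilon x$ by Lemma 3, with $J=\varepsilon^{10}K$.
3. Pad the result with unranked items to a batch $B$ of size $\lfloor(1+2\varepsilon)\varepsilon K\rfloor$, and append $B$ in any order.

The rounded set has at most $(1+\varepsilon)\varepsilon K+200\varepsilon^6K$ items, so it fits in the batch when $K_0$ is large. If too few items remain for a batch, append them all and stop.

Fix a large $k$, a scale $t$, and a set $T$ with $|T|\le k$. Put $T'=T\setminus S_k$ and $\delta=(\ln k)^{-1/20}$. Let $\alpha=A(1/W)$, with $W$ evaluated at depth $\lceil k\ln k\rceil$. By (2),

$$\alpha=\frac{\ln\ln k+1+o(1)}{\ln k}.$$

Call a stage *relevant* if it starts at $K\ge\delta k$ and its full batch lies in $S_k$. Every stage starting at $K\le k$ appends at most $2\delta k$ items. The relevant batches therefore contain at least $(1-5\delta)k$ items in total.

In a relevant stage, $\varepsilon\le2\delta$, the depth is at least $k$, and $J\ge k(\ln k)^{-11/20}\ge\alpha k$. All of $T'$ is still unranked. Apply Theorem 2 with $x'=(K/k)\mathbf 1_{T'}$ at scale $tk/K$:

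$$\sigma\Big(\frac{tk}{\varepsilon K}X(\varepsilon x)\Big)\ge\alpha\,\sigma(tX_{T'}).$$

The right side is at most $J$. Lemma 3 and the bound $|B|\le(1+2\varepsilon)\varepsilon K$ now give

$$\sigma\Big(\frac{tk}{|B|}X_B\Big)\ge\frac{1-4\varepsilon}{1+2\varepsilon}\,\alpha\,\sigma(tX_{T'}).$$

The relevant batches are disjoint subsets of $S_k$. By monotonicity and concavity,

$$\sigma(tX_{S_k})\ge\sum_{B\text{ relevant}}\frac{|B|}{k}\,\sigma\Big(\frac{tk}{|B|}X_B\Big)\ge(1-O(\delta))\,\alpha\,\sigma(tX_{T'}).$$

Subadditivity gives $\sigma(tX_T)\le\sigma(tX_{S_k})+\sigma(tX_{T'})$. Since $\alpha\le\delta$, it follows that $\sigma(tX_{S_k})\ge(1-O(\delta))\alpha\,\sigma(tX_T)$. Finally $\delta\ln\ln k\to0$, and Lemma 1 completes the proof. $\square$

**Longer Slates.** By Theorem 1, a constant fraction of the best $k$-item value requires a slate of order $k\ln k$. That order suffices, and the curve $A(c)$ is exact.

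**Theorem 4.** *For each fixed $c>0$, one can find in expected polynomial time a slate $S$ of at most $ck\ln k$ distinct items with $\rho_k^*(S)\ge A(c)-o(1)$.*

For example, for fixed $\varepsilon$, a slate of $k\ln k/(4\varepsilon)$ items attains a $1-\varepsilon-o(1)$ fraction of the best $k$-item value for every objective in $\mathcal C$. Scaling up a solution of (5) would require repeated items, so the proof in the supplement uses a different construction.

## 4 Comparison to the Greedy Ranking

The best-performing heuristic in the experiments of Gillenwater et al. [2018] is GIC. It repeatedly appends the item that most increases $f=f_1$, so it also produces a ranking. Although GIC is given the correct scale, its worst-case loss is exponentially larger than that of Theorem 3.

**Theorem 5.** *The infimum over kernels of the ratio between the value of GIC after $k$ steps and $\max_{|T|\le k}f(T)$ is $(1+o(1))\log_4k/k$.*

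The proof is in the supplement. The bad kernels adapt the triangular matrices of Kahan [1966]. After about $\log_4k$ greedy steps, each item of a nearly perfect slate has marginal gain $O(1/k)$.

## 5 Conclusion

Not knowing the scale of a DPP kernel costs a factor $(1+o(1))\ln k/\ln\ln k$ in induced cardinality. To leading order, it costs nothing more to be ignorant of the slate length as well, or of which objective in $\mathcal C$ will be used.

Our bounds are asymptotic, their error terms decay slowly, and we have not tested the ranking empirically. The second-order term and the curve $A(c)$ are proved sharp for the universal ratio. For induced cardinality alone, we determine the leading term at $k$ items and the order $k\ln k$ needed for a constant ratio.

## References

A. Bernstein, Y. Disser, and M. Groß. General bounds for incremental maximization. *ICALP*, 2017.

A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

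L. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. *NeurIPS*, 2017.

M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

M. Dereziński, F. Liang, and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.

E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*, 1959.

J. Gillenwater, A. Kulesza, Z. Mariet, and S. Vassilvitskii. Maximizing induced cardinality under a determinantal point process. *NeurIPS*, 2018.

A. Goel and D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. *SODA*, 2003.

A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

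P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. *SODA*, 2020.

D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

W. Kahan. Numerical linear algebra. *Canadian Mathematical Bulletin*, 1966.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

---

# Supplemental Material

## 1 Rounding at All Scales

The sampling probabilities below are a variant of ridge leverage scores [Cohen et al., 2017].

*Proof of Lemma 3.* Let $X=X(x)$, which we may assume is nonzero. Replace $J$ by $\min\{J,\operatorname{rank}X\}$. Consider the levels $r_s=(1+\varepsilon)^s\le J$, for $s\ge0$, and let $t_s$ be the least scale with $\sigma(t_sX)=r_s$. Summing a geometric series gives $\sum_s\sqrt{r_s/J}\le4/\varepsilon$.

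Applying $\max$ and $\min$ to eigenvalues, define

$$C_s=\max\{t_sX,I\}^{-1/2},\qquad u_{si}=\sqrt{t_s}\,C_sb_i,\qquad Y_s=\sum_ix_iu_{si}u_{si}^\top=\min\{t_sX,I\}.$$

Thus $Y_s\preceq I$ and $\sum_ix_i\|u_{si}\|^2=r_s$. Put $\eta_s=(\varepsilon^3/32)\sqrt{r_s/J}$, and include each item in $S$ independently with probability

$$q_i=\min\Big\{1,\ x_i\Big(1+\sum_s\frac{\|u_{si}\|^2}{\eta_s}\Big)\Big\}\ge x_i.$$

The expected size $Q$ is at most $\sum_ix_i+128J/\varepsilon^4$. By Chebyshev's inequality, with probability at least $3/4$,

$$|S|\le Q+2\sqrt Q\le(1+\varepsilon)Q+1/\varepsilon,$$

which implies the size bound.

Let $\hat Y_s=\sum_{i\in S}(x_i/q_i)u_{si}u_{si}^\top$. Then

$$\mathbb E\|\hat Y_s-Y_s\|_F^2=\operatorname{Var}(\operatorname{Tr}\hat Y_s)=\sum_{i:\,0<q_i<1}\frac{1-q_i}{q_i}x_i^2\|u_{si}\|^4\le\eta_sr_s.$$

By Markov's inequality and a union bound, except with probability $2\sum_s\eta_s/\varepsilon^2\le1/4$, every level satisfies

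$$\|\hat Y_s-Y_s\|_F\le\varepsilon\sqrt{r_s},\qquad|\operatorname{Tr}\hat Y_s-r_s|\le\varepsilon r_s.$$

These conditions and the size bound can be checked, so we resample until they hold.

Let $\Pi$ project onto the eigenvectors of $\hat Y_s$ with eigenvalue above $1$. Its rank is at most $\operatorname{Tr}\hat Y_s\le2r_s$. Since $Y_s\preceq I$,

$$\begin{aligned}\sigma(\hat Y_s)&=\operatorname{Tr}\hat Y_s-\operatorname{Tr}\big(\Pi(\hat Y_s-I)\big)\\&\ge\operatorname{Tr}\hat Y_s-\sqrt{2r_s}\,\|\hat Y_s-Y_s\|_F\ge(1-3\varepsilon)r_s.\end{aligned}$$

Moreover $\hat Y_s\preceq t_sC_sX_SC_s$, and $C_s$ is a contraction. Therefore $\sigma(t_sX_S)\ge(1-3\varepsilon)r_s$.

For $t\ge t_0$, take the last level with $t_s\le t$. Then $\min\{\sigma(tX),J\}\le(1+\varepsilon)r_s$, and monotonicity gives the claim. For $t<t_0$ we have $\sigma(tX)=t/t_0$, while $\sigma(tX_S)\ge(t/t_0)\sigma(t_0X_S)$. $\square$

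## 2 The Trade-Off for Longer Slates

*Proof of Theorem 4.* Let $d=\min\{k,\operatorname{rank}L\}$. For $0\le v\le d$, let $p^*(v)$ be the least $t\ge0$ for which some $\xi\in tP_k$ has $\sigma(X(\xi))\ge v$. This is a convex program, and $p^*$ is convex and increasing. It is linear on $[0,1]$, because $\min\{\operatorname{Tr}X,1\}\le\sigma(X)\le\operatorname{Tr}X$.

Solve the program at all multiples of $1/k$ and interpolate linearly. This gives a convex function $p$ and vectors $\xi(v)$ with

$$\xi(v)\in p(v)P_k,\qquad\sigma(X(\xi(v)))\ge v\qquad(0\le v\le d).\tag{7}$$

For $v\le1$, the $k$ largest diagonal entries give an exact solution. If the other programs are solved to relative error $1/k$, take the lower convex envelope of the computed values. This changes the final ratio by a factor $1-O(1/k)$, so we assume exact solutions.

Let $\kappa$ be the right derivative of $p$. Define the nonincreasing function

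$$y(s)=\begin{cases}(c+1)/p(1),&0\le s<1,\\ c/(s\kappa(s)),&1\le s<d,\\ 0,&s\ge d.\end{cases}$$

Let $\nu$ be the measure on $[1,d]$ with $\nu((s,\infty))=y(s)$. Note that $\nu(\{1\})\ge1/p(1)$. Put $m=\int\xi\,d\nu$, which has a closed form, and $x_i=\min\{m_i,1\}$. Then

$$\sum_ix_i\le k\int p\,d\nu=k\int_0^d\kappa(s)y(s)\,ds\le k(c\ln k+c+1).\tag{8}$$

We claim that

$$\sigma(tX(x))\ge A(c)\,v\qquad\text{whenever }t=p(v).\tag{9}$$

Let $\Pi$ attain the minimum in (3) for $tX(x)$, and let $j$ be its rank. Put

$$a_i=\|(I-\Pi)b_i\|^2,\qquad\beta=\sum_{i:\,m_i\ge1}a_i,\qquad\ell=j+\beta t,\qquad g(s)=s-j-\beta p(s).$$

Using the same projection in (7) gives $\sum_{i:\,m_i<1}a_i\xi_i(s)\ge g_+(s)$ for every $s$, where $g_+=\max\{g,0\}$. Hence

$$\sigma(tX(x))=j+t\sum_ia_ix_i\ge\ell+t\int g_+\,d\nu.\tag{10}$$

If $\ell\ge v$, then (9) follows. So assume $g(v)=v-\ell>0$.

If $j=0$, use $t\ge p(1)v$. The atom at $1$ gives $t\int g_+\,d\nu\ge t/p(1)-\beta t\ge v-\ell$, and again (9) follows.

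If $j\ge1$, then $g$ is concave with $g(j)\le0$, so it has a zero $u\in[j,v)$. Let $u'\ge v$ be the last point of $[0,d]$ at which $g\ge0$. By Fubini's theorem,

$$\int g_+\,d\nu\ge\int_u^{u'}y(s)g'(s)\,ds.$$

Put $\Delta=t-p(u)$, so that $\ell=u+\beta\Delta$. Since $g'=1-\beta\kappa$, Lemma 2 gives

$$\int_u^vyg'\ge c\Big(\frac{v-u}{\Delta}-\beta\Big)\ln\frac vu=\frac{c(v-\ell)}{\Delta}\ln\frac vu\ge\frac{c(v-\ell)}{\Delta}\ln\frac v\ell+\frac{c\beta(v-\ell)}{v}.$$

The last step uses $\ln(\ell/u)\ge\beta\Delta/\ell\ge\beta\Delta/v$.

On $(v,u')$ we have $g'/\kappa-\beta g'=(g')^2/\kappa\ge0$. Integration by parts therefore gives

$$\int_v^{u'}yg'\ge c\beta\int_v^{u'}\frac{g'(s)}{s}\,ds\ge-\frac{c\beta(v-\ell)}{v}.$$

Add the two estimates and use $\Delta\le t$. Then (10) yields

$$\sigma(tX(x))\ge\ell+c(v-\ell)\ln\frac v\ell\ge A(c)v,$$

which proves (9).

Now let $|T|\le k$, let $t>0$ be arbitrary, and put $v'=\sigma(tX_T)$. Then $p^*(v')\le t$. Take $v=v'$ if $v'\le1$, and otherwise round $v'$ down to the grid. We get $p(v)\le t$ and $v\ge(1-1/k)v'$. Thus

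$$\sigma(tX(x))\ge(1-1/k)A(c)\,\sigma(tX_T).$$

Finally, set $\varepsilon=(\ln k)^{-1/10}$. Run this construction with $(1-2\varepsilon)c$ in place of $c$, and apply Lemma 3 with $J=k$. By (8), the resulting slate has at most $ck\ln k$ items for large $k$. By Lemma 1 and the continuity of $A$, its universal ratio is at least $A(c)-o(1)$. $\square$

## 3 The Worst Case of GIC

*Proof of Theorem 5.* Let $S$ be the current set, $M=I+L$ and $Z=(I+X_S)^{-1}$. For $i\notin S$, let $z_i$ be the residual of $e_i$ after $M$-orthogonal projection onto $\operatorname{span}\{e_j:j\in S\}$. Put $s_i=z_i^\top Mz_i=1+b_i^\top Zb_i$, which can only decrease as $S$ grows. Block inversion and the Sherman–Morrison formula give two expressions for the gain:

$$f(S\cup\{i\})-f(S)=1-\frac{\|z_i\|^2}{s_i}=\frac{\|Zb_i\|^2}{s_i}.\tag{11}$$

**Guarantee.** When GIC selects $p$, each $z_i$ changes by a multiple $\gamma z_p$ with $|\gamma|\le\sqrt{s_i/s_p}$, by Cauchy–Schwarz. The greedy choice has $\|z_p\|^2/s_p\le\|z_i\|^2/s_i$. Hence $\|z_i\|$ at most doubles, and $\|z_i\|^2\le4^j$ after $j$ steps.

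Let $D$ be the final value. If $D\ge\log_4k-3\log_4\ln k$, we are done, because the optimum is at most $k$.

Otherwise, one of the first $\lfloor D\rfloor+2$ gains is at most $D/(D+1)$. By (11), from that step onward every candidate has

$$s_i\le B:=(D+1)4^{D+1}=O(k/\ln^2k).$$

Some step in the second half of the run has gain at most $2D/k$. At that step, monotonicity and concavity of $X\mapsto\operatorname{Tr}(I-(I+X)^{-1})$ give, for every $|T|\le k$,

$$f(T)\le f(S)+\sum_{i\in T\setminus S}\|Zb_i\|^2\le D+2DB.$$

In this case the ratio is $\Omega(\ln^2k/k)$, which is more than required.

**Tightness.** Let $r=\lceil\log_4(k\ln k)\rceil$, $\theta=1-1/r$ and $a_j=\Lambda^{r+1-j}$, where $\Lambda\to\infty$ with $k$ large and fixed. Use three kinds of items:

- the $r$ vectors $u_j=a_je_j-\theta\sum_{i<j}a_ie_i$;
- the $k$ good vectors $-\theta\sum_{i\le r}a_ie_i+\sqrt{\ln k}\,e_{r+l}$, for $1\le l\le k$;
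- $k$ fillers, each orthogonal to all other items and of value $50/k$.

The Gram matrix of the good items dominates $(\ln k)I$, so the optimum is $(1-o(1))k$.

Suppose $u_1,\dots,u_j$ have been selected. All remaining non-fillers have the same component in their span, namely

$$w=-\theta\sum_{i\le j}a_ie_i=\sum_{i\le j}c_iu_i,\qquad c_i=-\theta(1+\theta)^{j-i}.$$

An item whose orthogonal component has squared length $\pi$ has gain

$$\frac{\|Zw\|^2+\pi}{1+w^\top Zw+\pi},$$

which is strictly increasing in $\pi$. The smallest eigenvalue of the Gram matrix $G$ of $u_1,\dots,u_j$ tends to infinity. Therefore

$$w^\top Zw=c^\top G(I+G)^{-1}c\to\|c\|^2,\qquad\|Zw\|^2=c^\top G(I+G)^{-2}c\to0.$$

For $j<r$, the item $u_{j+1}$ has $\pi=a_{j+1}^2$, and its gain tends to $1$. Every other non-filler has $\pi=(\theta^2+o(1))a_{j+1}^2$. So for large $\Lambda$, GIC first selects $u_1,\dots,u_r$.

At that point $\|c\|^2\ge\theta^2(2-1/r)^{2r-2}>4^r/50$, so every good item has gain below $50/k$. Fillers do not change the gains of other items, so GIC selects only fillers from then on. Its value is at most $r+50=(1+o(1))\log_4k$. $\square$
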